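# Policy Sharing with a Constant Number of Roles in Homogeneous Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Interchangeable agents in cooperative multi-agent reinforcement learning usually share one policy or a few policies. One shared policy can be far from optimal, and guarantees for it in large teams rely on convexity or mean-field continuity. We determine how many distinct policies are needed without these assumptions. Consider a homogeneous, partially observable Markov game with horizon $H$ and $A$ actions, in which each action is replaced by a random one with probability $\delta>0$. We prove that $K$ policies, shared within groups fixed in advance, lose at most $C/\sqrt K$, where $C=(A/\delta)^{O(H)}$. The bound does not depend on the number of agents, states, or observations, and the return can be any symmetric function of the trajectory with values in $[0,1]$. We also prove that the rate $K^{-1/2}$ is optimal, that exponential dependence on the horizon is necessary, and that the noise cannot be removed. Without noise, for every team size there is a one-step game in which sharing a policy between any two agents costs an absolute constant.

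## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), a team of $N$ agents acts on local observations to maximize a common return. Maintaining $N$ separate policies is expensive, so large teams share them. Either all agents use one policy, or they are divided into a few *roles* with one policy each (Christianos et al., 2021). Chen, Li and Zhang (2022) introduced homogeneous Markov games (MGs) to justify sharing from permutation symmetry alone, with no mean-field approximation. They built a consensus-based actor-critic method on this justification.

However, symmetry alone does not justify a single shared policy. Their Theorem 1 states that it does, but the statement fails in the two-agent XOR game (Section 3.1). The usual remedy is to tell each agent its identity, which amounts to $N$ policies again. The underlying question therefore remains: *how many distinct policies does a team of interchangeable agents need?* Counting deterministic policies gives the bound $A^{|\mathcal O|+\dots+|\mathcal O|^H}$, where $\mathcal O$ is the observation set. This is vacuous once $|\mathcal O|\ge\log_2N$.

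In this paper, we show that the answer depends on whether actions are noisy. Without noise, all $N$ policies may have to differ. With any fixed positive noise level, a number of policies independent of $N$ and $\mathcal O$ suffices for any fixed accuracy. This holds even though noise does not bring the game close to a mean-field limit: one shared policy can still lose a constant as $N\to\infty$.

We make three contributions:

1. We prove an $O(K^{-1/2})$ bound on the loss from using $K$ roles in every noisy homogeneous MG.
2. We give a procedure that compresses any joint policy to $K$ roles with this guarantee, without knowing the dynamics or the return.
3. We prove that the rate, the exponential dependence on the horizon, and the noise assumption are all necessary.

## 2 Related Work

**Policy sharing.** Terry et al. (2020) show that one network can represent an optimal joint policy when observations identify the agents. Kuba et al. (2021) and Fu et al. (2022) give games in which full sharing is suboptimal. Christianos et al. (2021) study sharing within groups empirically, and Patil et al. (2026) break symmetry by broadcasting random numbers at each step. Wang and Lawry (2026) characterize which agents are interchangeable. Karabulut and Braun (2026) plan by counting how many agents follow each local policy. To our knowledge, no earlier result bounds the number of policies needed in general homogeneous games independently of both the team size and the observation space.

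**Mean-field teams.** A single randomized policy is asymptotically optimal in several team models whose costs and dynamics depend continuously on empirical distributions (Sanjari et al., 2024; Bayraktar and Kara, 2026). Our games may depend on exact counts and on fluctuations of order $\sqrt N$. Theorem 4 shows that the conclusion for a single policy then fails.

**Shuffled product distributions.** Daskalakis and Papadimitriou (2008) round the summands of a sum of independent categorical variables to a grid, with total variation error independent of $N$. The size of the grid is exponential in the number of outcomes. The closest work to ours is by Han and Niles-Weed (2024), sharpened by Liang and Han (2025). They compare a shuffled product of $N$ noisy distributions with the product of their average. The divergence is bounded, and it vanishes on $o(N)$ coordinates. We obtain vanishing error on all $N$ coordinates by allowing $K$ components, in an environment that interacts with the agents adaptively.

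**Techniques we build on.** Expanding around the average component, so that the linear term cancels, follows Roos (2001) and Han and Niles-Weed (2024). Extracting uniformly random agents from the noise is the privacy blanket of Balle et al. (2019). Sparsification by sampling is classical (see Lipton et al., 2003). Our correction step is a sequential maximal coupling, as in speculative decoding (Leviathan et al., 2023), and we analyze it with an inequality of Marton (1996). Two of our lower bounds adapt linearity and long-code tests (Blum et al., 1993; Bellare et al., 1998).

## 3 Noisy Homogeneous Markov Game

A game has $N$ agents, a horizon $H$, a finite state set $\mathcal S$, a finite observation set $\mathcal O$, and a local action set $\mathcal A$ of size $A\ge2$. It has an initial law $p_0$, a transition kernel $P(s'|s,a)$ for $a\in\mathcal A^N$, and observation functions $o^i:\mathcal S\to\mathcal O$. The return $R(\omega)\in[0,1]$ is a function of the trajectory $\omega=(s_1,a_1,\dots,s_H,a_H,s_{H+1})$. Random observations can be modeled by storing them in the state.

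Agent $i$ draws an *intended* action $b^i_t\sim\pi^i(\cdot\,|\,o^i_{1:t},b^i_{1:t-1})$ using private randomness. Let $J(\pi)$ be the expected return and $J^*=\max_\pi J(\pi)$. Let $J_K^*$ be the maximum over joint policies with at most $K$ distinct local policies. Both maxima use the same observation functions.

### 3.1 Definition and examples

**Definition 1.** The game is *homogeneous* if the permutations $\sigma$ of the agents act on $\mathcal S$ so that the following hold, where $\sigma$ acts on $N$-tuples by permuting their entries:

1. $p_0(\sigma s)=p_0(s)$ and $P(\sigma s'|\sigma s,\sigma a)=P(s'|s,a)$.
2. $R(\sigma\omega)=R(\omega)$.
3. $(o^1(\sigma s),\dots,o^N(\sigma s))=\sigma(o^1(s),\dots,o^N(s))$.

The game is *$\delta$-noisy* if the *executed* action $a^i_t$ is $b^i_t$ with probability $1-\delta$ and is uniform on $\mathcal A$ otherwise, independently over agents and times. Only executed actions enter $P$ and $R$.

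Unlike Chen et al. (2022), we do not require a product state space or bijective observations. We do require a symmetric initial law.

**Example: Cooperative Navigation.** Identical agents start at independent uniform positions on a grid and observe unlabeled nearby agents and landmarks. This game is homogeneous for every return that ignores the agents' labels. One such return is the indicator that a prescribed number of landmarks is covered, which is discontinuous in the empirical distribution.

**Example: XOR.** Two agents in a single state receive return 1 if their binary actions differ (Fu et al., 2022). Without noise, $J^*=1$ and $J^*_1=\max_p2p(1-p)=1/2$. With singleton local state and observation spaces, this game also satisfies the definition of Chen et al. (2022), so it contradicts their Theorem 1. Their proof assumes that some optimal product policy is permutation equivariant. This can fail at states fixed by a permutation.

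### 3.2 Policy sharing with few roles

**Theorem 1.** *Let $0<\delta<1$ and $1\le K\le N$. Fix any partition of the agents into $K$ groups of sizes $\lfloor N/K\rfloor$ or $\lceil N/K\rceil$. Given a joint policy $\pi$, Algorithm 1 outputs a random joint policy $\hat\pi$ that is constant on each group. In every $\delta$-noisy homogeneous game,*
$$
\big|\mathbb E J(\hat\pi)-J(\pi)\big|\le \frac{C}{\sqrt K},\qquad C=27000\sqrt{H\,A^{7H}\,\delta^{-3H}} .
$$
*In particular, $J^*-J_K^*\le C/\sqrt K$.*

The proof is in Appendix A, and we have not optimized the constant. The expectation is over choices made once, before execution. The agents need no communication or common randomness.

Theorem 1 implies that an $\varepsilon$-optimal team can use one shared policy together with a fixed role label of $O(H\log(A/\delta)+\log(1/\varepsilon))$ bits, for every $N$. Since $R$ is arbitrary, it also says that the law of the unlabeled trajectory is within total variation $C/\sqrt K$ of a mixture of $K$-role laws.

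The noise may also come from exploration or from the environment.

**Corollary 2.**

*(a) Exploring policies. In a homogeneous game without action noise, suppose every $\pi^i$ always gives every action probability at least $\delta/A$. Then some $K$-role joint policy with the same property has value at least $J(\pi)-C/\sqrt K$.*

*(b) Noisy local transitions. In a homogeneous game without action noise, suppose that permutations act on the coordinates of $s=(s^1,\dots,s^N)$, that $R$ depends only on states, and that*
$$P(s'|s,a)=\prod_i p(s'^i\,|\,s^i,\eta,a^i),$$
*where $\eta$ is the histogram of $s$. If $p(\cdot|s^i,\eta,b)\ge\delta\,p(\cdot|s^i,\eta,b')$ for all $s^i,\eta,b,b'$, then $J^*-J_K^*\le C/\sqrt K$. No continuity in $\eta$ is needed.*

*(c) Discounting. In a $\delta$-noisy homogeneous game with return $(1-\gamma)\sum_{t\ge1}\gamma^{t-1}r(s_t,a_t)$, where $r\in[0,1]$ is permutation invariant, $(2/\varepsilon)^{O(\log(A/\delta)/(1-\gamma))}$ roles suffice for $\varepsilon$-optimality.*

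Part (a) covers $\epsilon$-greedy policies and softmax policies with bounded logits.

## 4 Compression Algorithm

A natural first attempt is to sample $K$ of the original policies and copy each to a group. This perturbs action counts by about $N/\sqrt K$, whereas the game can detect perturbations of order $\sqrt N$. We therefore correct the sampled policies so that their average behavior is *exactly* the original average, on every observation sequence.

### 4.1 Plans

We use the sequence form (von Stengel, 1996). The *plan* of a local policy is
$$x(b|o)=\prod_{t=1}^H\pi(b_t|o_{1:t},b_{1:t-1}),\qquad b\in\mathcal A^H,\ o\in\mathcal O^H .$$
A function $x$ is a plan exactly when each $x(\cdot|o)$ is a probability distribution whose marginal on $b_{1:t}$ depends only on $o_{1:t}$, for every $t$. Plans therefore form a convex set, and every sequential randomized procedure has a plan. We write $x(\cdot|h)$ for the conditional law of $b_t$ at the history $h=(o_{1:t},b_{1:t-1})$. Throughout,
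$$D=A^H,\qquad \beta=\delta^H,\qquad |f|(o)=\max_b|f(b|o)| .$$

### 4.2 Sampling and correction

**Algorithm 1.** Let $L=\lceil224D^2/\beta\rceil$. If $K<L$, give every agent the uniform policy. Otherwise, divide the groups into $L$ *blocks* of $\lfloor K/L\rfloor$ or $\lceil K/L\rceil$ groups each. Process the blocks independently as follows.

1. Let $\bar x$ be the average plan of the agents in the block. Let $w_c$ be the fraction of these agents that belong to group $c$.
2. For each group $c$, let $y_c$ be the plan of an independent, uniformly random agent of the block. Put $\hat y=\sum_cw_cy_c$.
3. Give group $c$ the plan $y'_c$ of the following procedure. At history $h$, propose $b_t\sim y_c(\cdot|h)$ and accept it with probability $\min\{1,\bar x(b_t|h)/\hat y(b_t|h)\}$. At the first rejection, choose instead an action with probability proportional to $(\bar x(\cdot|h)-\hat y(\cdot|h))_+$. Follow $\bar x$ at all later steps.

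**Lemma 3.** *Let $\kappa=\sum_cw_c^2$. For every sample, $\sum_cw_cy'_c=\bar x$. For every $o\in\mathcal O^H$,*
$$\mathbb E\sum_cw_c\,|y'_c-y_c|(o)^2\le2HD\kappa .$$

Lemma 3 controls the correction only at a fixed observation sequence. The observations actually encountered depend on the sampled policies, and a union bound would introduce $|\mathcal O|$. The blocks resolve this difficulty. Noise from agents outside a block makes the expansion of $J$ around $\bar x$ converge geometrically. Each term of that expansion is controlled by a distribution of observations that does not depend on the block's sample.

## 5 Lower Bounds

We answer three questions about Theorem 1, with proofs in Appendix B: 1) Can the rate $K^{-1/2}$ be improved? 2) Can the dependence on $H$ be polynomial? 3) Can the noise be removed? In this section $0\le\delta<1$ and $\rho=1-\delta$.

### 5.1 Dependence on the number of roles

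**Theorem 4.** *For every $N$ there is a $\delta$-noisy homogeneous game with $H=1$ and $A=8$ in which*
$$J^*-J^*_K\ge10^{-4}\rho^2/\sqrt K\qquad\text{for all }1\le K\le10^{-10}\rho^4N .$$

For these parameters and fixed $\delta>0$, the worst-case number of roles needed for loss $\varepsilon$ is therefore $\Theta(\varepsilon^{-2})$.

### 5.2 Dependence on the horizon

**Theorem 5.** *For every $H$ and every sufficiently large multiple $N$ of $2^H$, there is a $\delta$-noisy homogeneous game with $A=2$ in which*
$$J^*-J_K^*\ge\rho^2/30\qquad\text{for all }1\le K\le\tfrac12e^{\rho^2H/4}.$$
*In this game every agent observes the full state up to a permutation of the other agents.*

For $A=2$, fixed $\delta>0$, and fixed small $\varepsilon$, the worst-case number of roles is therefore $2^{\Theta(H)}$.

### 5.3 Necessity of noise

**Theorem 6.** *For every $N\ge2$ there is a noiseless homogeneous game with $H=1$ and $A=8$ in which $J^*=1$ and $J^*_{N-1}\le1-1/1500$.*

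## 6 Conclusion

Permutation symmetry alone does not permit any policy sharing in the worst case. Together with action noise, it guarantees that $O(\varepsilon^{-2})$ roles suffice for a fixed horizon and action set, however large the team and its observation space. This rate is optimal.

The result concerns which policies exist. The compressed policies use memory and randomization, and we do not claim that gradient methods find them. The best base of the exponential in $H$ remains open, as does the optimal rate in $K$ under full observability.

## References

- B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. *CRYPTO*, 2019.
- E. Bayraktar, A. D. Kara. Mean-field control with a common hidden state under decentralized observations. arXiv:2606.19639, 2026.
- M. Bellare, O. Goldreich, M. Sudan. Free bits, PCPs, and nonapproximability: towards tight results. *SIAM J. Comput.*, 1998.
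- M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. Syst. Sci.*, 1993.
- D. Chen, Y. Li, Q. Zhang. Communication-efficient actor-critic methods for homogeneous Markov games. *ICLR*, 2022.
- F. Christianos, G. Papoudakis, A. Rahman, S. V. Albrecht. Scaling multi-agent reinforcement learning with selective parameter sharing. *ICML*, 2021.
- C. Daskalakis, C. H. Papadimitriou. Discretized multinomial distributions and Nash equilibria in anonymous games. *FOCS*, 2008.
- W. Fu, C. Yu, Z. Xu, J. Yang, Y. Wu. Revisiting some common practices in cooperative multi-agent reinforcement learning. *ICML*, 2022.
- O. Goldreich. *Introduction to Property Testing*. Cambridge University Press, 2017.
- Y. Han, J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.
- N. N. Karabulut, T. Braun. The curious case of exploding DecPOMDPs: containing the fire through policy counting. arXiv:2608.17749, 2026.
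- J. G. Kuba et al. Trust region policy optimisation in multi-agent reinforcement learning. arXiv:2109.11251, 2021.
- Y. Leviathan, M. Kalman, Y. Matias. Fast inference from transformers via speculative decoding. *ICML*, 2023.
- Y. Liang, Y. Han. Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584, 2025.
- R. J. Lipton, E. Markakis, A. Mehta. Playing large games using simple strategies. *EC*, 2003.
- K. Marton. A measure concentration inequality for contracting Markov chains. *Geom. Funct. Anal.*, 1996.
- R. Patil, J. Malegaonkar, H. I. Christensen. Randomness is sometimes necessary for coordination. arXiv:2605.06825, 2026.
- B. Roos. Binomial approximation to the Poisson binomial distribution: the Krawtchouk expansion. *Theory Probab. Appl.*, 2001.
- S. Sanjari, N. Saldi, S. Yüksel. Optimality of symmetric independent policies under decentralized mean-field information sharing for stochastic teams and equivalence with McKean–Vlasov control of a representative agent. arXiv:2404.04957, 2024.
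- J. K. Terry et al. Revisiting parameter sharing in multi-agent deep reinforcement learning. arXiv:2005.13625, 2020.
- B. von Stengel. Efficient computation of behavior strategies. *Games Econ. Behav.*, 1996.
- J. Wang, J. Lawry. On symmetry for characterizing agent heterogeneity in multi-agent systems. arXiv:2610.18538, 2026.

## Appendix A. Proof of Theorem 1

### A.1 The value as a symmetric multilinear form

For real functions $z_1,\dots,z_N$ on $\mathcal A^H\times\mathcal O^H$, define
$$W_R(z_1,\dots,z_N)=\sum_\omega R(\omega)\,p_0(s_1)\prod_tP(s_{t+1}|s_t,a_t)\prod_iz_i(a^i|o^i),$$
where $a^i$ and $o^i$ are the action and observation sequences of agent $i$ in $\omega$. This form is multilinear, and the substitution $\omega\mapsto\sigma\omega$ shows that it is symmetric. On plans it is the expected return of the game without noise. In particular, the form $W_1$ for the constant return 1 equals 1 on plans.

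Define the noise operator
$$(Tx)(a|o)=\sum_bx(b|o)\prod_t\big((1-\delta)\mathbf 1[a_t=b_t]+\delta/A\big).$$
Summing over intended actions gives $J(x_1,\dots,x_N)=W_R(Tx_1,\dots,Tx_N)$. We use this formula to extend $J$ multilinearly.

Let $u\equiv1/D$ be the uniform plan, and let $\mathcal F$ be the linear span of differences of plans. We need three facts.

- **(F1)** $T$ maps plans to plans and $\mathcal F$ to $\mathcal F$. Its matrix is doubly stochastic, so $|Tf|\le|f|$ pointwise.
- **(F2)** For a plan $x$ we have $Tx\ge\beta u$. Hence $Tx=\beta u+(1-\beta)x^\circ$ for some plan $x^\circ$.
- **(F3)** If $f\in\mathcal F$ and $|f|\le1$, then $u\pm f/D$ are plans.

The last two hold because plans are exactly the nonnegative points of an affine space.

### A.2 Proof of Lemma 3

Fix the sample and $o$. The supports satisfy $\operatorname{supp}y_c\subseteq\operatorname{supp}\hat y\subseteq\operatorname{supp}\bar x$, so all conditional laws used by the procedure are defined.

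Draw $c\sim w$ and run the procedure. Acceptance probabilities do not depend on $c$. Given the outputs $b_{<t}$ and no rejection so far, the law of $c$ is therefore proportional to $w_cy_c(b_{<t}|o)$. The next proposal thus has law $\hat y(\cdot|h)$, and the next output has law
$$\min\{\hat y(\cdot|h),\bar x(\cdot|h)\}+(\bar x(\cdot|h)-\hat y(\cdot|h))_+=\bar x(\cdot|h).$$
After a rejection, the next output also has law $\bar x(\cdot|h)$. Hence $\sum_cw_cy_c'=\bar x$.

Let $\lambda_t(b)=(1-\bar x(b_t|h)/\hat y(b_t|h))_+$. The procedure agrees with $y_c$ unless it rejects, so
$$|y_c'-y_c|(o)\le\mathbb E_{b\sim y_c(\cdot|o)}\sum_t\lambda_t(b).$$
For distributions $p\ll q$, apply $-\ln r\ge1-r+\frac12(1-r)_+^2$ with $r=q/p$. This gives Marton's inequality $\mathbb E_p(1-q/p)_+^2\le2\,\mathrm{KL}(p\|q)$. By Cauchy–Schwarz, the chain rule, and $\mathrm{KL}\le\chi^2$,
$$\sum_cw_c|y_c'-y_c|(o)^2\le H\,\mathbb E_{b\sim\hat y(\cdot|o)}\sum_t\lambda_t(b)^2\le2H\!\!\sum_{b:\,\bar x(b|o)>0}\!\!\frac{(\hat y(b|o)-\bar x(b|o))^2}{\bar x(b|o)} .$$
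The variables $y_c(b|o)\in[0,1]$ are independent with mean $\bar x(b|o)$. Each numerator therefore has expectation at most $\kappa\,\bar x(b|o)$, and there are at most $D$ terms. ∎

### A.3 Joint influence of $k$ agents

Fix a block, labeled $1,\dots,M$, with $M\le N/2$. Fix a plan $\bar x$ and arbitrary plans $x_{M+1},\dots,x_N$ outside the block. For $1\le k\le M$, define the symmetric $k$-linear form
$$\Lambda_k(f_1,\dots,f_k)=J(f_1,\dots,f_k,\underbrace{\bar x,\dots,\bar x}_{M-k},x_{M+1},\dots,x_N).$$
For a probability measure $\mu$ on $\mathcal O^H$, write $\|f\|_\mu^2=\mathbb E_{o\sim\mu}|f|(o)^2$.

**Lemma 7.** *There is a probability measure $\mu_k$ on $\mathcal O^H$ such that, for all $f_1,\dots,f_k\in\mathcal F$ with $|f_2|,\dots,|f_k|\le1$,*
$$|\Lambda_k(f_1,\dots,f_k)|\le\theta_k\|f_1\|_{\mu_k},\qquad\theta_k=\Big(\frac{2D^2k}{\beta N}\Big)^{k/2}.$$
*The measure $\mu_k$ does not depend on $f_1,\dots,f_k$.*

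*Proof.* **Extracting uniform agents.** Choose disjoint sets $E_1,\dots,E_k$ of outside agents, each of size $n=\lfloor(N-M)/k\rfloor$. Then $n+1\ge N/(2k)$. Put each member of $\bigcup_lE_l$ into a random set $U$ independently with probability $\beta$.

By (F2), $\Lambda_k(f_1,\dots,f_k)=\mathbb E_U\Lambda^U$, where
$$\Lambda^U=W_R(Tf_1,\dots,Tf_k,z_{k+1},\dots,z_N).$$
Here $z_j=T\bar x$ for $k<j\le M$, $z_j=u$ for $j\in U$, $z_j=x_j^\circ$ for $j\in\bigcup_lE_l\setminus U$, and $z_j=Tx_j$ otherwise. Fix $U$, and put $G_l=\{l\}\cup(E_l\cap U)$ and $g_l=|G_l|$.

For signs $e=(e_j)_{j\in G_2\cup\dots\cup G_k}$, let $\mathbb P_e$ be the law of the noiseless game in which:

- agents in $G_1$ use $u$;
- each agent $j\in G_l$ with $l\ge2$ uses $u+e_jTf_l/D$, which is a plan by (F1) and (F3);
- every other agent $j$ uses $z_j$.

**The first argument.** For $j\in G_1$, let $F_j=D\,(Tf_1)(a^j|o^j)$. Multiplying by $F_j$ inside $\mathbb E_e$ replaces the $j$-th argument $u$ of $W$ by $Tf_1$. By symmetry, $\Phi(e)=\mathbb E_e[RF_j]$ is the same for all $j\in G_1$.

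For distinct $j,j'\in G_1$, the quantity $\mathbb E_e[F_jF_{j'}]$ is a value of $W_1$ with two arguments in $\mathcal F$ and plans elsewhere. It vanishes because $W_1$ is constant on plans. Since $0\le R\le1$ and the agents in $G_1$ are exchangeable,
$$\Phi(e)^2\le\mathbb E_e\Big(\frac1{g_1}\sum_{j\in G_1}F_j\Big)^2\le\frac{D^2}{g_1}\,\mathbb E_e|f_1|(o^1)^2. \tag{1}$$

**The remaining arguments.** The function $\Phi$ is a multilinear polynomial in $e$. For each choice of $j_2\in G_2,\dots,j_k\in G_k$, symmetry shows that the coefficient of $e_{j_2}\cdots e_{j_k}$ is $D^{-(k-1)}\Lambda^U$.

By multilinearity, the average of $\mathbb P_e$ over uniform signs is the law in which all agents of $\bigcup_lG_l$ use $u$. This law does not depend on any $f_l$. Let $\nu_U$ be the distribution of $o^1$ under it. Parseval's identity and the average of (1) give
$$g_2\cdots g_k\,D^{-2(k-1)}(\Lambda^U)^2\le\frac{D^2}{g_1}\|f_1\|^2_{\nu_U}.$$

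**Averaging over $U$.** The variables $g_l-1$ are independent and $\mathrm{Bin}(n,\beta)$, so
$$\zeta:=\mathbb E_U\frac1{g_1\cdots g_k}\le\big(\beta(n+1)\big)^{-k}\le\Big(\frac{2k}{\beta N}\Big)^k .$$
Set $\mu_k=\zeta^{-1}\mathbb E_U[\nu_U/(g_1\cdots g_k)]$. Jensen's inequality gives $\Lambda_k(f_1,\dots,f_k)^2\le D^{2k}\zeta\|f_1\|_{\mu_k}^2$. ∎

### A.4 Replacing one block

**Lemma 8.** *Suppose a block has $M\le\beta N/(56D^2)$ agents, and fix arbitrary plans outside it. Applying steps 1–3 of Algorithm 1 to this block changes the expected value of $J$ by at most $4\sqrt{HD\kappa}$.*

*Proof.* Let $c(i)$ be the group of agent $i$. Define the original, sampled, and corrected deviations
$$f_i=x_i-\bar x,\qquad\tilde f_i=y_{c(i)}-\bar x,\qquad f'_i=y'_{c(i)}-\bar x .$$
All lie in $\mathcal F$ and are bounded by 1. We have $\sum_if_i=0$ by definition and $\sum_if'_i=0$ by Lemma 3.

**Expansion over cycles.** By multilinearity and symmetry, the value with plans $\bar x+f_i$ in the block is
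$$J_0+\sum_{k=1}^M\frac1{k!}\sum_{\iota:[k]\to[M]\text{ injective}}\Lambda_k(f_{\iota(1)},\dots,f_{\iota(k)}),$$
where $J_0$ is the value when the whole block uses $\bar x$. For any map $\iota:[k]\to[M]$,
$$\sum_{\tau\in S_k:\ \iota\circ\tau=\iota}\operatorname{sgn}\tau=\mathbf 1[\iota\text{ is injective}],$$
because these $\tau$ form the product of the symmetric groups on the fibers of $\iota$.

Let $\ell(\tau)$ be the number of cycles of $\tau$. Let $\Gamma_\tau(f)$ be the average of $\Lambda_k(f_{\iota(1)},\dots,f_{\iota(k)})$ over the $M^{\ell(\tau)}$ maps $\iota$ that are constant on each cycle. If $\tau$ has a fixed point, then $\Gamma_\tau(f)=0$ because $\sum_if_i=0$. Writing $\mathcal D_k$ for the permutations without fixed points, the value equals
$$J_0+\sum_{k=2}^M\frac1{k!}\sum_{\tau\in\mathcal D_k}\operatorname{sgn}(\tau)\,M^{\ell(\tau)}\,\Gamma_\tau(f). \tag{2}$$
The same formula holds for $f'$. We compare the two term by term, passing through $\Gamma_\tau(\tilde f)$. Fix $\tau\in\mathcal D_k$.

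**Sampling error.** Suppose $\iota$ sends the cycles of $\tau$ to agents in distinct groups. The corresponding sampled deviations are then independent uniform draws from $f_1,\dots,f_M$. Hence $\mathbb E\,\Lambda_k(\tilde f_{\iota(1)},\dots,\tilde f_{\iota(k)})=\Gamma_\tau(f)$.

Since $\ell(\tau)\le k/2$, the remaining maps form a fraction $p\le\binom{\ell(\tau)}2\kappa\le k^2\kappa/8$. By Lemma 7, every value of $\Lambda_k$ involved is at most $\theta_k$ in absolute value. Using $p\le\sqrt p$,
$$|\mathbb E\,\Gamma_\tau(\tilde f)-\Gamma_\tau(f)|\le2\theta_kp\le k\theta_k\sqrt\kappa. \tag{3}$$

**Correction error.** Replace the $k$ arguments one at a time and apply Lemma 7. Each $c(\iota(l))$ has law $w$, so
$$|\Gamma_\tau(f')-\Gamma_\tau(\tilde f)|\le k\theta_k\sum_cw_c\|y'_c-y_c\|_{\mu_k}.$$
The measure $\mu_k$ does not depend on the sample. We may therefore integrate Lemma 3 against it, and Cauchy–Schwarz gives
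$$\mathbb E|\Gamma_\tau(f')-\Gamma_\tau(\tilde f)|\le k\theta_k\sqrt{2HD\kappa}. \tag{4}$$

**Summation.** By the exponential formula for cycles, $d_k=\frac1{k!}\sum_{\tau\in\mathcal D_k}M^{\ell(\tau)}$ is the coefficient of $t^k$ in $\exp(M\sum_{r\ge2}t^r/r)$. This series has nonnegative coefficients and is at most $e^{Mt^2}$ for $0\le t\le1/2$. Taking $t=\sqrt{k/(4M)}$ gives
$$d_k\le\Big(\frac{4\sqrt e\,M}{k}\Big)^{k/2}\le\Big(\frac{7M}k\Big)^{k/2},\qquad d_k\theta_k\le\Big(\frac{14D^2M}{\beta N}\Big)^{k/2}\le2^{-k}.$$
By (2), (3) and (4), the expected value changes by at most
$$(1+\sqrt{2HD})\sqrt\kappa\sum_{k\ge2}k2^{-k}=\tfrac32(1+\sqrt{2HD})\sqrt\kappa\le4\sqrt{HD\kappa}.\qquad∎$$

### A.5 Completing the proof

If $K<L$, then $C/\sqrt K>1$ and there is nothing to prove. Otherwise every block satisfies
$$M\le\lceil K/L\rceil\lceil N/K\rceil\le\frac{4N}L\le\frac{\beta N}{56D^2},\qquad\kappa\le\max_cw_c\le\frac2{\lfloor K/L\rfloor}\le\frac{4L}K .$$
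Replace the blocks one after another. Their samples are independent, so Lemma 8 applies to each block conditionally on the earlier replacements. The total change is at most $8L^{3/2}\sqrt{HD/K}$. Since $L\le225D^2/\beta$, this is at most $C/\sqrt K$. For an optimal $\pi$, some realization of $\hat\pi$ therefore has value at least $J^*-C/\sqrt K$. ∎

### A.6 Proof of Corollary 2

(a) Record each agent's last executed action in the state and in its observation, and add noise $\delta$. The intended policies $(\pi^i-\delta/A)/(1-\delta)$, evaluated on executed histories, reproduce $\pi$. Apply Theorem 1 to them. For any resulting plan $x$, the conditional action probabilities of $Tx$ are at least $\delta/A$. Substituting the agent's own past actions for the added observations turns $Tx$ into a policy of the original game, with the same joint value.

(b) Let $\bar p$ be the average of $p$ over the action. Then $\tilde p=(p-\delta\bar p)/(1-\delta)$ is a transition kernel whose average over the action is also $\bar p$. Under noise $\delta$, it produces the kernel $(1-\delta)\tilde p+\delta\bar p=p$. The $\delta$-noisy game built from $\tilde p$ thus gives every joint policy the same value as the original game.

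(c) Truncate at $H=\lceil\ln(2/\varepsilon)/(1-\gamma)\rceil$. The discarded return lies in $[0,\varepsilon/2]$. Apply Theorem 1 with $K=\lceil4C^2/\varepsilon^2\rceil$, or use $N$ roles if this exceeds $N$. ∎

## Appendix B. Proofs of Theorems 4–6

### B.1 Two tools

We use the linearity test of Blum et al. (1993) in the following form (Goldreich, 2017, Chapter 2).

**Linearity test.** *Let $g:G\to G'$ be a map between finite abelian groups, and let $X,Y$ be independent and uniform in $G$. If $\Pr[g(XY)\ne g(X)g(Y)]\le\eta<1/6$, then some homomorphism $h$ satisfies $\Pr[g(X)\ne h(X)]\le2\eta$.*

The second tool is a return that penalizes both bias and variance. Put $\Psi_0=(2-\rho^2)^{-1/2}$.

**Lemma 9.** *Let $\xi_1,\dots,\xi_N\in\{\pm1\}$ be independent with means $\alpha_i\in[-\rho,\rho]$. For $t_0\in\mathbb R$, put $m=(\sum_i\alpha_i-t_0)/\sqrt N$. Then*
$$\mathbb E\,e^{-(\sum_i\xi_i-t_0)^2/(2N)}\le\Psi_0-\frac17\Big(\rho^2-\frac1N\sum_i\alpha_i^2+\min\{1,m^2\}\Big)+\frac2{\sqrt N}.$$
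*If $m=0$ and all $|\alpha_i|=\rho$, the expectation is at least $\Psi_0-2/\sqrt N$.*

*Proof.* Replace the $\xi_i$ one at a time by Gaussians with the same mean and variance. The third derivative of $e^{-t^2/2}$ is at most 2 in absolute value, and all centered third absolute moments are at most 2. By Taylor's theorem, the total error is at most $2/\sqrt N$.

The Gaussian expectation is $(1+v)^{-1/2}e^{-m^2/(2+2v)}$, where $v=1-\frac1N\sum_i\alpha_i^2\in[1-\rho^2,1]$. This proves the second claim. The first follows from
$$\Psi_0-(1+v)^{-1/2}\ge\frac{v-1+\rho^2}6,\qquad\frac{1-e^{-m^2/(2+2v)}}{\sqrt{1+v}}\ge\frac{1-e^{-m^2/4}}{\sqrt2}\ge\frac{\min\{1,m^2\}}7.\qquad∎$$

### B.2 The voting game

Theorems 4 and 6 use the same one-step game with different returns. The action set is $\{\pm1\}^3$. Consider the five balanced maps
$$\varphi(b)\in\{b_1,\ b_2,\ b_3,\ b_1b_2,\ \operatorname{maj}(b_1,b_2,b_3)\}.$$
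A *question* consists of independent uniform $X,Y,Z\in\{\pm1\}^N$ and a uniform choice of $\varphi$. Let $V=\varphi(X,Y,Z)$, computed coordinatewise. For each $\varphi$, the vector $V$ is uniform.

The state consists of the question and one independent fair coin per agent.

- On heads, agent $i$ observes $(X,Y,Z)$, and its *vote* is $\xi_i=\varphi(a^i)$.
- On tails, it observes $V$, and its vote $\xi_i$ is the first coordinate of $a^i$.

Permutations act on the coins and leave the question unchanged. Any return that depends only on the question and $\sum_i\xi_i$ therefore gives a homogeneous game. In the *honest* joint policy, agent $i$ answers $(X_i,Y_i,Z_i)$ on heads and $(V_i,1,1)$ on tails. Without noise, its vote is $V_i$.

Fix any joint policy. Given the question, the votes are independent. Let $\xi_i^0$ be the vote computed from the intended action, let $\gamma_i$ be its conditional mean, and put $q_i=(1-|\gamma_i|)/2$. Thus $q_i$ is the probability that $\xi_i^0$ differs from its likelier value. With noise, the vote has mean $\rho\gamma_i$.

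Let $g_i(V)$ be the likelier first coordinate of the intended action on observation $V$. Ties are always resolved to $+1$. Let $b^i\sim\pi^i(\cdot|X,Y,Z)$. Given the question,
$$\Pr[\xi_i^0\ne g_i(V)]\le4q_i,\qquad\Pr[\varphi(b^i)\ne g_i(V)]\le4q_i. \tag{5}$$
Indeed, if $g_i(V)$ is the likelier value of $\xi^0_i$, these probabilities are at most $q_i$ and $2q_i$. Otherwise, tails alone contributes at least $1/4$ to $q_i$, and the bounds are trivial.

The law of $b^i$ does not depend on $\varphi$. If $\varphi(b^i)=g_i(\varphi(X,Y,Z))$ holds for all five maps, then
$$g_i(XY)=g_i(X)g_i(Y),\qquad g_i(\operatorname{maj}(X,Y,Z))=\operatorname{maj}(g_i(X),g_i(Y),g_i(Z)). \tag{6}$$

### B.3 Proof of Theorem 4

Use the return $R=\exp\big(-(\sum_i\xi_i-\rho\sum_jV_j)^2/(2N)\big)$. By Lemma 9, the honest policy has value at least $\Psi_0-2/\sqrt N$. Fix a joint policy with at most $K$ roles. Put $\bar q_i=\mathbb Eq_i$ and $\bar q=\frac1N\sum_i\bar q_i$, and write $\chi_I(V)=\prod_{j\in I}V_j$.

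**Each policy is close to a coordinate or a constant.** We claim that there is a set $I_i$ with $|I_i|\le1$, depending only on $\pi^i$, such that
$$\mathbb E|\gamma_i-\chi_{I_i}(V)|\le1000\,\bar q_i. \tag{7}$$
If $\bar q_i\ge1/500$, take $I_i=\emptyset$. Otherwise, (5) and a union bound over the five maps show that (6) fails with probability at most $20\bar q_i<1/6$. By the linearity test, $g_i$ differs from some $\chi_I$ with probability at most $40\bar q_i$. This $\chi_I$ violates the majority identity with probability at most $(20+4\cdot40)\bar q_i<3/8$.

On the other hand, $\operatorname{maj}(b)=(b_1+b_2+b_3-b_1b_2b_3)/2$ gives
$$\mathbb E\big[\chi_I(\operatorname{maj}(X,Y,Z))\operatorname{maj}(\chi_I(X),\chi_I(Y),\chi_I(Z))\big]=\tfrac32\big(\tfrac12\big)^{|I|}-\tfrac12\big(-\tfrac12\big)^{|I|}.$$
For $|I|\ge2$ this is at most $1/4$, which means a violation probability of at least $3/8$. Hence $|I|\le1$. By (5), $\mathbb E|\gamma_i-\chi_I(V)|\le8\bar q_i+80\bar q_i$, which proves (7).

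**Few roles create a bias.** The average $S=\frac1N\sum_i\chi_{I_i}(V)$ is a convex combination of at most $K$ of the functions $1,V_1,\dots,V_N$. Multiplying it by an independent sign gives a weighted sum of independent signs. Hence $\mathbb ES^2\ge1/K$ and $\mathbb ES^4\le3(\mathbb ES^2)^2$, and Hölder's inequality gives $\mathbb E|S|\ge(3K)^{-1/2}$.

Let $\Delta=\frac1N\sum_i(\gamma_i-V_i)$ and $p=\Pr[|\Delta|>N^{-1/2}]$. Using (7) and $|\Delta|\le2$,
$$(3K)^{-1/2}-1000\bar q-N^{-1/2}\le\mathbb E|\Delta|\le N^{-1/2}+2p .$$
Therefore $2\bar q+p\ge\big((3K)^{-1/2}-2N^{-1/2}\big)/500$.

**The loss.** Apply Lemma 9 given the question, with $\alpha_i=\rho\gamma_i$ and $m=\rho\sqrt N\Delta$. Since $1-\gamma_i^2\ge2q_i$,
$$J^*-J(\pi)\ge\frac{\rho^2}7(2\bar q+p)-\frac4{\sqrt N}\ge\frac{\rho^2}{6100\sqrt K}-\frac5{\sqrt N}.$$
For $N\ge10^{10}K/\rho^4$, this is at least $10^{-4}\rho^2/\sqrt K$. ∎

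### B.4 Proof of Theorem 5

Actions are $\pm1$. An agent's local state is the sequence of actions it has executed so far. It observes its local state and the histogram $\eta_t$ of all local states. Let $B$ be the event that every sequence in $\{\pm1\}^H$ is executed by at most $2N/2^H$ agents, and set
$$R=\frac12\mathbf 1_B+\frac1{2H}\sum_{t=1}^H\exp\Big(-\frac{(\sum_ia_t^i)^2}{2N}\Big).$$

Let each sequence be the intended sequence of exactly $N/2^H$ agents. Every executed sequence then has expected count $N/2^H$, so $\Pr(B)\to1$ by Chebyshev's inequality. By Lemma 9, $J^*\ge\frac12+\frac12\Psi_0-o(1)$ as $N\to\infty$.

Now fix a joint policy with at most $K$ distinct plans $x_c$, and put $p=\Pr(B^c)$. By the product formula in A.1, the executed actions at time $t$ are independent given the past states. Let $\alpha_t^i\in[-\rho,\rho]$ be their conditional means, and put $\bar\alpha=\frac1{NH}\sum_{i,t}\mathbb E(\alpha_t^i)^2$. Lemma 9 gives
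$$J^*-J(\pi)\ge\frac p2+\frac{\rho^2-\bar\alpha}{14}-o(1), \tag{8}$$
uniformly over policies.

Consider the average log-likelihood ratio
$$\mathcal L=\frac1N\sum_{i,t}\ln(1+\alpha_t^ia_t^i)=\frac1N\sum_i\ln\big(2^H(Tx_{c(i)})(a^i|o^i)\big).$$
Pinsker's inequality gives $\mathbb E\mathcal L\ge H\bar\alpha/2$. Also, $\mathcal L\le H\ln2$ always.

Fix the realized histograms. Define $z_c(a)=(Tx_c)(a|o(a))$, where $o_t(a)=(a_{<t},\eta_t)$. Summing over $a_H,\dots,a_1$ in turn shows that $\sum_az_c(a)=1$. On $B$ we therefore have
$$\sum_iz_{c(i)}(a^i)\le\sum_c\sum_iz_c(a^i)\le2KN/2^H,$$
and concavity of the logarithm gives $\mathcal L\le\ln(2K)$. It follows that
$$\bar\alpha\le\frac{2\ln(2K)}H+2p\le\frac{\rho^2}2+2p .$$
Substituting in (8) gives a loss of at least $\rho^2/28-o(1)$, which exceeds $\rho^2/30$ for large $N$. ∎

### B.5 Proof of Theorem 6

Use the voting game without noise and with $R=\mathbf 1[\sum_i\xi_i=\sum_jV_j]$. The honest policy has value 1. Suppose, for a contradiction, that a joint policy with $\pi^1=\pi^2$ has value $1-\varepsilon$ with $\varepsilon<1/1500$.

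**The vector of votes is almost deterministic.** Fix the question and put $Q=\min\{1,\sum_iq_i\}$. There is a set of agents whose $q_i$ sum to some $Q'\in[Q/4,1/2]$. To find it, take one agent with $q_i\ge1/4$ if there is one. Otherwise, add agents until the sum reaches $1/4$ or none remain.

With probability at least $1/2$, no agent in this set deviates from its likelier vote. With probability at least $Q'(1-Q')\ge Q'/2$, exactly one does. Whatever the other votes are, one of these two events forces $R=0$. Hence $\mathbb EQ\le8\varepsilon$.

Write $g=(g_1,\dots,g_N)$. By (5) and a union bound over the agents, $\Pr[\xi\ne g(V)]\le4\,\mathbb EQ\le32\varepsilon$. In the same way, with a further union bound over the five maps, (6) holds for all agents at once except with probability $160\varepsilon$. Thus
$$\Pr\Big[\sum_ig_i(V)\ne\sum_jV_j\Big]\le33\varepsilon,\qquad\Pr[g(XY)\ne g(X)g(Y)]\le160\varepsilon<\frac16 .$$

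**A shared policy forces a kernel.** The linearity test gives a homomorphism $h:\{\pm1\}^N\to\{\pm1\}^N$ with $\Pr[g(V)\ne h(V)]\le320\varepsilon<1/2$. Since $g_1=g_2$, the characters $h_1$ and $h_2$ agree on more than half of their inputs, so they are equal. Hence $h$ is not surjective, and its kernel contains some $v\ne(1,\dots,1)$.

The identity $\sum_ih_i(V)=\sum_jV_j$ fails with probability at most $353\varepsilon$. Apply it to both $V$ and $Vv$, and use $h(Vv)=h(V)$. With probability at least $1-706\varepsilon>1/2$, we obtain $\sum_{j:\,v_j=-1}V_j=0$. But a nonempty sum of independent uniform signs vanishes with probability at most $1/2$. This contradiction proves the theorem. ∎
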